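# A Proper Hierarchy of Leaky Neural Networks Between Integer and Rational Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recurrent neural networks with integer weights are finite automata, whereas rational weights suffice for simulating Turing machines. Šíma (2019) asked for a natural proper hierarchy between these two cases. We establish such a hierarchy for *leaky networks*. These are binary-state networks with any number of extra saturated-linear analog units that have self-loop weights of absolute value less than 1 and are not directly connected to each other. All weights are rational, and the input is read online with a fixed number of steps per symbol.

For every rational $\lambda\in(0,1)$ whose inverse is not an integer, we present a language that is accepted with one analog unit and forces *every* leaky network accepting it to contain a self-loop weight $w$ with $|w|^r=\lambda$ for some integer $r\ge1$. It follows for $D\ge3$ that leaky networks with weights in $\frac1E\mathbb Z$ can simulate all those with weights in $\frac1D\mathbb Z$ iff $D$ divides $E$. Each additional binary digit of the weights increases the power of these networks, and the language classes defined by the subrings of $\mathbb Q$ are ordered exactly as the subrings are. Some restriction on the architecture is unavoidable: when analog units may be interconnected, the integers together with the single weight $\frac12$ simulate all rational weights online.

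*Keywords:* recurrent neural network, weight precision, hierarchy, cut language, rational base, entropy

## 1. Introduction

The weights of a discrete-time recurrent neural network (NN) are a computational resource. With the saturated-linear activation function, integer weights yield the regular languages (cf. Minsky, 1967), rational weights yield the power of Turing machines (Siegelmann and Sontag, 1995), and real weights go beyond it. The passage from rational to real weights is gradual. Balcázar et al. (1997) proved an infinite proper hierarchy based on the Kolmogorov complexity of the weights, which was refined by Cabessa and Strozecki (2023).

Šíma (2019) investigated the passage from integer to rational weights by adding one analog unit to a binary-state network (1ANN). For rational weights and a self-loop weight $0<|w|<1$, he showed that the languages accepted online are context-sensitive. They are regular if $1/w$ is an integer greater than 1, and they need not be context-free for $w=\frac23$. His analysis rests on the cut languages of Šíma and Savický (2018).

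As the ultimate goal of this research, he posed the problem of proving a proper natural hierarchy of NNs between integer and rational weights, and he named the precision of the weights as a candidate measure. Subsequent work (Šíma, 2020, 2022) classified networks by the *number* of analog units, which under the offline protocol produces a hierarchy that ends at three units. These results do not tell whether, for example, the self-loop weight $\frac78$ can do anything that $\frac34$ cannot.

In this paper, we solve the problem for *leaky neural networks* (LNNs). An LNN is a binary-state network extended with arbitrarily many analog units of the kind studied by Šíma (2019). Each analog unit has a self-loop weight of absolute value less than 1 and receives its remaining inputs from binary units. The binary units may read arbitrary linear combinations of all states. We keep the online protocol of that paper, with a fixed but arbitrary time overhead per symbol, and all weights are rational.

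Our main result (Theorem 1) says that a language can determine a weight. For each rational $\lambda\in(0,1)$ such that $1/\lambda\notin\mathbb Z$, we define a language $L_\lambda$ accepted by a 1ANN with the self-loop weight $\lambda$. We prove that every LNN accepting $L_\lambda$ contains an analog unit whose state decays by exactly the factor $\lambda$ per input symbol. In particular, for $D\ge3$, every LNN accepting $L_{1-1/D}$ contains the self-loop weight $\pm(1-1/D)$. No number of other units, and no constant slowdown, can replace it.

This gives the hierarchy (Theorem 2). If $\mathrm{LNN}_D$ denotes the class of languages accepted by LNNs with weights in $\frac1D\mathbb Z$, then

$$\mathrm{REG}=\mathrm{LNN}_1\subsetneq \mathrm{LNN}_2\subsetneq \mathrm{LNN}_4\subsetneq \mathrm{LNN}_8\subsetneq\cdots\subseteq \mathrm{CSL}, \tag{1}$$

where REG and CSL are the regular and context-sensitive languages. For $D\ge3$, we have $\mathrm{LNN}_D\subseteq\mathrm{LNN}_E$ iff $D$ divides $E$. The subrings between $\mathbb Z$ and $\mathbb Q$ define pairwise different classes, ordered as the rings are. We complement this by showing that no such hierarchy exists for unrestricted architectures under the same protocol (Theorem 3).

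The difficulty in Theorem 1 is that a language reveals only one bit per word. The accepting network may recode its input nonlinearly, distribute it over many units, reset these units by saturation, and feed their comparisons back into the computation. Results that identify weights from real-valued input/output behavior (Albertini and Sontag, 1993) therefore do not apply. The theorem is closer in spirit to the base dependence of finite automata (Cobham, 1969). Our proof uses the principle that the entropy of a stationary digit process grows under repeated addition, which comes from Lindenstrauss et al. (1999) and Hochman (2014). We prove the version that we need.

The paper is organized as follows. Section 2 defines LNNs and bounds the number of their runs on one word. Section 3 describes the arithmetic of $L_\lambda$. Section 4 contains the entropy argument, from which we derive the main theorem in Section 5. Section 6 presents the hierarchy and its collapse for interconnected analog units. Section 7 lists open problems.

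## 2. Neural Language Acceptors With Leaky Analog Units

### 2.1. The Model

We follow Šíma (2019), allowing more than one analog unit. A network $\mathcal N$ has units $V=\{1,\dots,s\}$, each of which is *binary* or *analog*. The edge from $i$ to $j$ has a rational weight $w_{ji}$, and the rational bias $w_{j0}$ is the weight from a formal unit with the constant state $y_0=1$. Starting from $\mathbf y^{(0)}\in\{0,1\}^s$, the states evolve by

$$\xi_j^{(t)}=\sum_{i=0}^s w_{ji}y_i^{(t)},\qquad y_j^{(t+1)}=\begin{cases}\sigma_j\big(\xi_j^{(t)}\big)&\text{for } j\in V_{t+1}\\ y_j^{(t)}&\text{otherwise.}\end{cases} \tag{2}$$

For a binary unit, $\sigma_j(\xi)$ is 1 if $\xi\ge0$ and 0 otherwise. For an analog unit, $\sigma_j$ is the saturated-linear function $\sigma(\xi)=\min(1,\max(0,\xi))$ with values in $\mathbb I=[0,1]$. The update sets $V_t\subseteq V$ satisfy $V_{t+d}=V_t$, where $d\ge1$ is the *time overhead*.

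Each input letter has its own binary input unit. During the time instants $(\tau-1)d,\dots,\tau d-1$, the input units are clamped to the one-hot code of the $\tau$th letter. A word of length $n$ is accepted iff a designated binary output unit is active at time $nd$.

We call $\mathcal N$ a *leaky neural network* (LNN) if $|w_{jj}|<1$ for every analog unit $j$, and $w_{ji}=0$ for any two distinct analog units $i,j$. An analog unit $j$ is updated some number $d_j$ of times per letter. We may assume $d_j\ge1$, since a unit that is never updated can be absorbed into the biases. We put $\mu_j=w_{jj}^{d_j}$ and call $|\mu_j|$ the *decay rate* of $j$.

For $W\subseteq\mathbb Q$, let $\mathrm{LNN}(W)$ be the class of languages accepted by LNNs all of whose weights and biases lie in $W$. Thus $\mathrm{LNN}_D=\mathrm{LNN}(\frac1D\mathbb Z)$. Neither the size nor the overhead is bounded within a class.

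**Example 1** Throughout Sections 2–5, let

$$\lambda=\frac qp,\qquad 2\le q<p,\qquad \gcd(p,q)=1.$$

For a letter $a$ of the alphabet $A=\{1-q,\dots,p-1\}$, put $f_a(x)=(qx+a)/p$. For a word $\mathbf u=u_1\dots u_n$, put $f_{\mathbf u}=f_{u_n}\circ\dots\circ f_{u_1}$. Define

$$x(\varepsilon)=0,\qquad x(\mathbf ua)=\sigma\big(f_a(x(\mathbf u))\big),\qquad L_\lambda=\{\mathbf u\in A^*\mid x(\mathbf u)=0\}. \tag{3}$$

This language is accepted with overhead $d=1$ by a 1ANN with two non-input units. The analog unit starts at 0, has the self-loop weight $\lambda$, and receives the weight $a/p$ from the input unit of $a$. The output unit starts at 1, and its excitation is the negative of the excitation of the analog unit. Hence $L_\lambda\in\mathrm{LNN}_p$.

### 2.2. Transitions and Runs

Let $\mathcal N$ be an LNN with analog units $1,\dots,\alpha$. We assume $\alpha\ge1$, adding an isolated unit with zero weights if necessary. A *configuration* consists of the *binary state* of the non-input binary units and the *analog state* $\mathbf z\in\mathbb I^\alpha$, taken between two letters.

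While processing one letter, the network compares finitely many excitations with 0 or 1. Once the outcomes of the earlier comparisons are fixed, each analog unit $i$ holds either a constant or a constant plus a power of $w_{ii}$ times $z_i$. The next comparison is thus decided by the sign of a rational affine function of $\mathbf z$. Let $\mathcal T$ be the finite set of all such functions, over all binary states, letters, and outcomes. Signs take the values $-,0,+$.

A *transition* $e$ consists of a binary state, a letter, and the signs of all $h\in\mathcal T$ at the analog state. It determines the next binary state and an affine map $F_e$ giving the next analog state. For each $i$, either

$$F_e(\mathbf z)_i=\mu_iz_i+b_{e,i}\qquad\text{or}\qquad F_e(\mathbf z)_i=b_{e,i}, \tag{4}$$

with $b_{e,i}\in\mathbb Q$. In the second case, which we take to include $\mu_i=0$, we say that $e$ *resets* $i$. We regard $F_e$ as defined on all of $\mathbb R^\alpha$.

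A *run* on a word is the sequence of transitions performed on it from some configuration, not necessarily a reachable one. Let $N(n)$ be the largest number of runs on a single word of length $n$. The following lemma uses the multiplicity argument of Buzzi (2001) for piecewise isometries.

**Lemma 1** *For every LNN, $N(n)=e^{o(n)}$.*

PROOF. Fix $k\ge1$ and consider the finitely many functions $h\circ F_{e_t}\circ\dots\circ F_{e_1}$ with $h\in\mathcal T$ and $0\le t<k$. Their signs at $\mathbf z$, together with the binary state and the input, determine the next $k$ transitions. If $h_i$ is the coefficient of $z_i$ in $h$, then its coefficient in such a function is $0$ or $h_i\mu_i^t$. Hence there are only $O(k)$ different linear parts.

Choose $\delta>0$ so that a box of diameter less than $\delta$ meets at most one of the zero hyperplanes belonging to each nonzero linear part. On such a box the functions have at most $Kk^\alpha$ sign vectors, because $O(k)$ hyperplanes divide $\mathbb R^\alpha$ into $O(k^\alpha)$ faces. Here $K$ does not depend on $k$.

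For some $m$, every composition of at least $m$ maps $F_e$ takes $\mathbb I^\alpha$ to a box of diameter less than $\delta$. Thus $N(n)\le N(m)(Kk^\alpha)^{\lceil n/k\rceil}$ for $n\ge m$. It follows that $\limsup_n \frac1n\log N(n)\le\frac1k\log(Kk^\alpha)$ for every $k$. □

## 3. Cuts in a Rational Base

### 3.1. Paths

Consider the directed graph on $[0,1)$ that has an edge labeled $a\in A$ from $\theta'$ to $\theta$ whenever $f_a(\theta')=\theta$. The following counting facts are of the kind familiar from rational base numeration (cf. Akiyama et al., 2008).

**Lemma 2** *Let $\theta\in[0,1)$ and $n\ge0$.*

1. *There are $p^n$ paths of length $n$ starting at $\theta$. Their end points are distinct and form the set $(\lambda^n\theta+p^{-n}\mathbb Z)\cap[0,1)$.*
2. *There are $q^n$ paths of length $n$ ending at $\theta$. Their origins are distinct and form the set $(\lambda^{-n}\theta+q^{-n}\mathbb Z)\cap[0,1)$.*
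3. *At most $p^n/(1-\lambda)$ words of length $n$ label some path.*

PROOF. For $\theta,\theta'\in[0,1)$ we have $-q<p\theta-q\theta'<p$. Hence an edge leads from $\theta'$ to $\theta$ iff $p\theta-q\theta'\in\mathbb Z$, and every vertex has $p$ successors and $q$ predecessors. The end points and origins clearly lie in the stated sets, which have $p^n$ and $q^n$ elements. Two paths of length $n$ with the same origin and end point coincide, since their $i$th vertices differ by an element of $p^{-i}\mathbb Z\cap q^{-(n-i)}\mathbb Z\cap(-1,1)=\{0\}$. This proves the first two statements.

The origins of the paths with a given label form a finite intersection of intervals that are closed on the left. The path from the smallest such origin visits 0, say after $i$ edges. The number of labels is therefore at most $\sum_{i=0}^nq^ip^{n-i}$. □

If $\mathbf s$ labels a path ending at 0, denote its origin by $\theta(\mathbf s)$. Such a suffix performs a cut:

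$$\mathbf{vs}\in L_\lambda\quad\text{iff}\quad x(\mathbf v)\le\theta(\mathbf s). \tag{5}$$

Indeed, for an edge labeled $a$ from $\theta'$ to $\theta$, we have $\sigma(f_a(x))\le\theta$ iff $f_a(x)\le\theta$ iff $x\le\theta'$, because $0\le\theta<1$. Induction along the path gives (5).

**Example 1 (continued)** For $\lambda=\frac23$, the alphabet is $\{-1,0,1,2\}$. The four paths of length 2 ending at 0 have the labels $(0,0)$, $(1,-1)$, $(-1,0)$, $(0,-1)$. Appending them to $\mathbf v$ compares $x(\mathbf v)$ with $0,\frac14,\frac12,\frac34$, respectively.

### 3.2. The Stationary Path

A uniformly chosen predecessor of a uniformly distributed point of $[0,1)$ is again uniformly distributed. Hence there is a stationary Markov chain $(\theta_j)_{j\in\mathbb Z}$ with uniform marginals, in which $\theta_{j+1}$ is a uniformly chosen predecessor of $\theta_j$. We call it the *stationary path*. Let $a_j$ be the label of the edge from $\theta_{j+1}$ to $\theta_j$, so that larger indices refer to older letters. Then

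$$\theta_j=\frac{a_j}p+\lambda\theta_{j+1}=\frac1p\sum_{i\ge0}a_{j+i}\lambda^i.$$

If $I_{\mathbf u}$ is the interval of end points of the paths labeled $\mathbf u\in A^m$, then

$$\Pr(a_{m-1}\dots a_0=\mathbf u)=q^{-m}|I_{\mathbf u}|. \tag{6}$$

Moreover,

$$\theta_0-\lambda^m\theta_m\in p^{-m}\mathbb Z,\qquad \Pr(\theta_0-\lambda^m\theta_m=v)\le p^{-m}\quad\text{for every } v. \tag{7}$$

Namely, the event in (7) confines $\theta_0$ to an interval of length $\lambda^m$, and it then prescribes one of the $q^m$ equally likely values of $\theta_m$.

## 4. Expansions in Two Different Bases

An analog unit with decay rate $\rho$ accumulates a number in base $1/\rho$. In this section, we show that for $\rho\ne\lambda$ such a number cannot follow a cut in base $1/\lambda$ unless it carries almost no information.

We write $H$ for Shannon entropy and $I$ for mutual information, using natural logarithms. Fix $\rho\in(0,1)$ with $\rho\ne\lambda$, and put

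$$\ell=\log\tfrac1\lambda,\qquad \ell'=\log\tfrac1\rho,\qquad \Lambda=\operatorname{diag}(\lambda,\rho).$$

For $Z\in\mathbb R^2$ and $n\in\mathbb Z$, let $[Z]_n=\lfloor\Lambda^{-n}Z\rfloor\in\mathbb Z^2$, rounding each coordinate down. If $n'\le n$, then $[Z]_n$ leaves at most four possibilities for $[Z]_{n'}$. For vectors $c_j\in\mathbb R^2$, let $\operatorname{val}(c_0,\dots,c_{m-1})=\sum_{j<m}\Lambda^jc_j$. We repeatedly use that if two variables determine each other up to $K$ possibilities, then their entropies differ by at most $\log K$.

### 4.1. Stationary Expansions

**Lemma 3** *Let $(a_j,b_j)_{j\in\mathbb Z}$ be a stationary process with finitely many values, where $(a_j)$ is the label process of the stationary path and the $b_j$ are real. Put $\eta_j=\sum_{i\ge0}b_{j+i}\rho^i$ and $Z_j=(\theta_j,\eta_j)$. If*

$$H([Z_0]_n)\le n\ell+o(n), \tag{8}$$

*then $H(\lfloor\rho^{-n}\eta_0\rfloor)=o(n)$.*

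PROOF. Put $c_j=(a_j/p,\,b_j)$, so that $Z_j=c_j+\Lambda Z_{j+1}$. Let $\mathcal F_j$ be the $\sigma$-algebra generated by the $c_i$ with $i<j$. As for any stationary process with finitely many values,

$$I(c_0,\dots,c_{n-1};\mathcal F_0)=H(c_0,\dots,c_{n-1})-nH(c_0\mid\mathcal F_0)=o(n). \tag{9}$$

Let $\nu_j$ be the conditional law of $Z_j$ given $\mathcal F_j$. If $\nu_j$ is carried by a line $G$, then almost surely $\nu_{j+1}$ is carried by the line $\Lambda^{-1}(G-c_j)$. The event that $\nu_j$ is carried by some line thus increases with $j$. By stationarity, it does not depend on $j$, up to null sets. Denote it by $\mathcal E$. It is shift-invariant and belongs to every $\mathcal F_j$. The same holds for the event $\mathcal E'$ that $\nu_j$ is carried by a vertical line.

Conditioning on one of these events or its complement, when this has positive probability, preserves stationarity, the laws $\nu_j$, and (9). It multiplies probabilities by at most a constant. Hence (7) holds up to a constant factor, and $\theta_0$ has a bounded density, which gives

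$$H(\lfloor\lambda^{-n}\theta_0\rfloor)\ge n\ell-O(1). \tag{10}$$

Since (10) holds on both an event and its complement, concavity of entropy shows that (8) is preserved as well.

We first prove that $\Pr(\mathcal E)=1$. Suppose otherwise, and condition on the complement of $\mathcal E$ during Steps 1 and 2. The covariance matrix of $\nu_0$ is then almost surely positive definite.

*Step 1: Sums of many blocks have small entropy.* Since $q\ge2$, there is an integer $\kappa$ with $q^\kappa\ge1/\lambda$. Let $k\to\infty$, $m=\kappa k$, and $n=m+k$, so that $p^{-m}\le\lambda^n$. Define

$$T=[\operatorname{val}(c_0,\dots,c_{m-1})]_n,\qquad \mathbf c=(c_m,\dots,c_{n-1}),\qquad S=T+[\operatorname{val}(\mathbf c)]_k.$$

By (7), the first coordinate $T^{(1)}$ takes each value with probability $O(\lambda^n)$, and $T'=\lfloor\lambda^kT^{(1)}\rfloor$ takes each value with probability $O(\lambda^m)$. Moreover, $S-[Z_0]_n$ is bounded. Using (8) and (9), we obtain

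$$H(T)\ge n\ell-O(1),\quad H(T')\ge m\ell-O(1),\quad H(S)\le n\ell+o(k),\quad I(T;\mathbf c)=o(k).$$

The pairs $(S,\mathbf c)$ and $(T,\mathbf c)$ determine each other, so $0\le I(S;\mathbf c)=I(T;\mathbf c)+H(S)-H(T)$. Consequently,

$$I(S;\mathbf c)=o(k),\qquad H(T)\le n\ell+o(k). \tag{11}$$

Fix an even number $R$. We use conditionally independent trials, as in Tao (2010). Start with $T_0$ distributed as $T$. For $i=1,\dots,R/2$, perform the following two draws, each with fresh randomness.

- Draw $\mathbf c^{2i-1}$ from the law of $\mathbf c$ given $T=T_{i-1}$, and put $S_i=T_{i-1}+[\operatorname{val}(\mathbf c^{2i-1})]_k$.
- Draw $\mathbf c^{2i}$ from the law of $\mathbf c$ given $S=S_i$, and put $T_i=S_i-[\operatorname{val}(\mathbf c^{2i})]_k$.

Each $T_i$, $S_i$, $\mathbf c^i$ is distributed as $T$, $S$, $\mathbf c$, respectively. Given all earlier choices, each block has entropy $H(\mathbf c\mid T)$ or $H(\mathbf c\mid S)$, and both equal $H(\mathbf c)-o(k)$. Therefore

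$$\sum_{i=1}^RH(\mathbf c^i)-H(\mathbf c^1,\dots,\mathbf c^R\mid T_0)=o(k). \tag{12}$$

In particular, $I(T_0;\mathbf c^1,\dots,\mathbf c^R)=o(k)$, and (12) also holds without the condition $T_0$.

Let $X=\sum_{i=1}^R(-1)^{i-1}\operatorname{val}(\mathbf c^i)$. For fixed $R$, the vector $[X]_k$ differs from $T_{R/2}-T_0$ by a bounded amount. The first coordinate of $T_{R/2}-T_0$ is $O(\lambda^{-k})$, so $T_0$ leaves boundedly many possibilities for $\lfloor\lambda^kT^{(1)}_{R/2}\rfloor$. By (11),

$$H([X]_k)\le H(T_{R/2}\mid T_0)+o(k)\le H(T)-H(T')+o(k)\le k\ell+o(k). \tag{13}$$

*Step 2: The same sums have large entropy.* We contradict (13) by adding up entropy over scales, following the method of Hochman (2014). Choose $\epsilon>0$ with $(1-4\epsilon)(\ell+\ell')>\ell$. Choose $\delta>0$ such that, with probability greater than $1-\epsilon$, both eigenvalues of the covariance matrix of $\nu_0$ exceed $2\delta$. Let $L$ be a positive integer to be specified. Take an even $R\ge\max(\lambda^{-2L},\rho^{-2L})$, and then a large $J$ with $R\max(\lambda,\rho)^J\le1$. In this step, constants in $O(\cdot)$ may depend on $\delta$ but not on $L,R,J,k$.

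Write $\mathbf c^i=(c^i_0,\dots,c^i_{k-1})$. Let $\mathcal G_j$ be generated by all $c^i_t$ with $t<j$. For $j\le k-J$, put

$$Y_j^i=\operatorname{val}(c^i_j,\dots,c^i_{j+J-1}),\qquad Y_j=\sum_{i=1}^R(-1)^{i-1}Y_j^i.$$

By the choice of $J$,

$$\Lambda^{-j}X=(\text{a }\mathcal G_j\text{-measurable vector})+Y_j+O(1). \tag{14}$$

Let $P_j$ be the conditional law of $(Y_j^1,\dots,Y_j^R)$ given $\mathcal G_j$. Let $Q_j$ be the product, over $i$, of the conditional laws of $Y_j^i$ given $c_0^i,\dots,c_{j-1}^i$. The numbers

$$\Delta_t=\sum_{i=1}^RH(c_t^i\mid c_0^i,\dots,c_{t-1}^i)-H(c_t^1,\dots,c_t^R\mid\mathcal G_t)$$

are nonnegative, and $\sum_{t<k}\Delta_t=o(k)$ by (12). By the chain rule and data processing, the expected Kullback–Leibler divergence of $P_j$ from $Q_j$ is at most $\Delta_j+\dots+\Delta_{j+J-1}$. Pinsker's inequality thus gives, in total variation,

$$\sum_{j\le k-J}\mathbb E\,\|P_j-Q_j\|=o(k). \tag{15}$$

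By martingale convergence, the conditional covariance of $Z_0$ given $c_{-j},\dots,c_{-1}$ tends to that of $\nu_0$. Truncating $Z_0$ to $J$ terms changes this covariance by $O(\max(\lambda,\rho)^J)$. Hence, if $J$ and $j$ are large, each factor of $Q_j$ has both covariance eigenvalues at least $\delta$ with probability greater than $1-2\epsilon$. Call $Q_j$ *good* if at least half of its factors have this property. By Markov's inequality, $Q_j$ is good with probability at least $1-4\epsilon$.

For a law $Q$ of $(Y^1,\dots,Y^R)$, let $Y=\sum_i(-1)^{i-1}Y^i$ and

$$\Phi(Q)=H([Y]_0)-H([Y]_{-L}).$$

We always have $\Phi(Q)\ge-\log4$. We claim that a good product law satisfies

$$\Phi(Q)\ge L(\ell+\ell')-O(1). \tag{16}$$

The vectors $Y^i$ are uniformly bounded, and $\cos t\le1-t^2/4$ for $|t|\le1$. If $\bar Y^i$ is an independent copy of a factor with covariance eigenvalues at least $\delta$, then

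$$\big|\mathbb E\,e^{\mathrm i\langle\omega,Y^i\rangle}\big|^2=\mathbb E\cos\langle\omega,Y^i-\bar Y^i\rangle\le1-\tfrac12\delta|\omega|^2$$

for $\omega$ in a fixed disk about 0. The characteristic function of $Y$ is thus at most $e^{-\delta R|\omega|^2/8}$ in modulus on this disk. Esseen's inequality (Esseen, 1966) bounds the probability of any unit square by a constant, depending only on the disk, times the integral of this modulus over the disk. This probability is therefore $O(1/R)$, and $H([Y]_0)\ge\log R-O(1)$.

On the other hand, the coordinates of $[Y]_{-L}$ have variances $O(R\lambda^{2L})$ and $O(R\rho^{2L})$, by the choice of $R$. An integer variable of variance $v$ has entropy at most $\frac12\log(1+v)+O(1)$. Hence $H([Y]_{-L})\le\log R-L(\ell+\ell')+O(1)$, which proves (16).

Now (14) yields

$$\begin{aligned}H([X]_j)-H([X]_{j-L})&\ge H([X]_j\mid[X]_{j-L},\mathcal G_j)-\log4\\ &\ge H([X]_j\mid\mathcal G_j)-H([X]_{j-L}\mid\mathcal G_j)-\log4\\ &\ge\mathbb E\,\Phi(P_j)-O(1).\end{aligned}$$

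All laws $P_j,Q_j$ live on one finite set that does not depend on $j$ or $k$, so $\Phi$ is uniformly continuous on them. Sum the last inequality over the positive multiples $j\le k-J$ of $L$, and apply (15) and (16). We obtain

$$\liminf_{k\to\infty}\frac{H([X]_k)}k\ge(1-4\epsilon)(\ell+\ell')-\frac{O(1)}L.$$

For large $L$ this exceeds $\ell$, contradicting (13). Hence $\Pr(\mathcal E)=1$.

*Step 3: The line is horizontal.* We return to the original process. Suppose $\Pr(\mathcal E')>0$ and condition on $\mathcal E'$. Then $\lfloor\lambda^{-n}\theta_0\rfloor$ is $\mathcal F_0$-measurable, and $c_0,\dots,c_{n-1}$ determine it up to boundedly many possibilities. Its entropy is $o(n)$ by (9), contrary to (10).

Thus $\nu_j$ is almost surely carried by a unique line, which has a finite slope $\zeta_j$. The relation between consecutive lines gives $\zeta_{j+1}=(\lambda/\rho)\zeta_j$. All $\zeta_j$ have the same distribution and $\lambda/\rho\ne1$, so $\zeta_0=0$ almost surely. This means that $\eta_0$ is $\mathcal F_0$-measurable. Since $c_0,\dots,c_{n-1}$ determine $\lfloor\rho^{-n}\eta_0\rfloor$ up to boundedly many possibilities, (9) completes the proof. □

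### 4.2. Finite Expansions

**Lemma 4** *Let $\rho\in(0,1)$ be rational, $\rho\ne\lambda$, and let $B\subset\mathbb Q$ be finite. Suppose that for infinitely many $n$ we are given $\theta\in[0,1)$, $\eta\in\mathbb R$, and a set $U$ of $q^ne^{-o(n)}$ words $a_{n-1}\dots a_0$ that label paths ending at $\theta$. Suppose that each word of $U$ is assigned digits $b_{n-1}\dots b_0\in B^n$ so that the following bounds hold uniformly in $n$.*

1. *$\big|\eta-\sum_{j<n}b_j\rho^j\big|=O(\rho^n)$ for all words of $U$.*
2. *Over all words of $U$ and all positions $j$, a given factor $a_{j+m-1}\dots a_j$ is accompanied by at most $e^{o(m)}$ different factors $b_{j+m-1}\dots b_j$.*

*Then $\sum_{j<n}b_j\rho^j$ is constant on a subset of $U$ of size $q^ne^{-o(n)}$.*

PROOF. Choose a word of $U$ uniformly at random. A variable of entropy $H$ takes some value with probability at least $e^{-H}$, so it suffices to show that the sum has entropy $o(n)$. Suppose that its entropy is at least $\gamma n$ along a subsequence, where $\gamma>0$.

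Choose an independent uniform position $\tau\in\{0,\dots,n-1\}$. Along a further subsequence, the laws of all finite windows of $(a_{\tau+j},b_{\tau+j})_j$ converge to those of a stationary process. A window reaches outside the word with probability tending to 0, and we ignore this event. We verify the assumptions of Lemma 3 for the limit.

Each $H(a_j\mid a_0,\dots,a_{j-1})$ is at most $\log q$, and these entropies add up to $n\log q-o(n)$. Fix $r$ and $m$. By Pinsker's inequality, the conditional law of $a_{\tau-r},\dots,a_{\tau+m-1}$, given $\tau$ and the letters with smaller indices, is on average $o(1)$-close to the uniform law on the $q^{r+m}$ possible extensions of the path.

Under this uniform law, the vertex at distance $\tau$ from the end of the path is uniformly distributed on a coset of $q^{-r}\mathbb Z$ in $[0,1)$, by Lemma 2. The probability that $a_{\tau+m-1}\dots a_\tau=\mathbf u$ is therefore $q^{-m}(|I_{\mathbf u}|+O(q^{-r}))+o(1)$. Letting $n\to\infty$ and then $r\to\infty$ gives (6). Thus the letters of the limit process are those of the stationary path.

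Next, put $c_j=(a_j/p,b_j)$ and $\mathbf c=(c_\tau,\dots,c_{\tau+m-1})$. Lemma 2(3) and assumption 2 give $H(\mathbf c)\le m\log p+o(m)$. The chain rule and $H(c_0,\dots,c_{n-1})=\log|U|$ give

$$H(\mathbf c\mid\tau,c_0,\dots,c_{\tau-1})\longrightarrow m\log q\qquad(n\to\infty).$$

By assumption 1, the remainders $\Lambda^{-j}\big((\theta,\eta)-\operatorname{val}(c_0,\dots,c_{j-1})\big)$ are uniformly bounded for $j\le n$. The remainder at $\tau$ equals $\operatorname{val}(\mathbf c)$ plus $\Lambda^m$ times the remainder at $\tau+m$. Hence $\tau,c_0,\dots,c_{\tau-1}$ determine $[\operatorname{val}(\mathbf c)]_m$ up to $O(1)$ possibilities.

In the limit, we thus have $H(\mathbf c\mid[\operatorname{val}(\mathbf c)]_m)\ge m\log q-O(1)$, and so

$$H([\operatorname{val}(\mathbf c)]_m)\le m\log p-m\log q+o(m)=m\ell+o(m).$$

This is (8), because $[Z_0]_m-[\operatorname{val}(\mathbf c)]_m$ is bounded.

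By Lemma 3, the limit process satisfies $H(\lfloor\rho^{-m}\eta_0\rfloor)=o(m)$. Since $\rho$ and the digits are rational, there is an integer $D$ such that

$$\beta_m=\sum_{j<m}b_j\rho^j=\eta_0-\rho^m\eta_m\in D^{-m}\mathbb Z\qquad\text{for all } m.$$

Choose an integer $\kappa$ with $\rho^\kappa<1/D$. For large $m$, the integers $\lfloor\rho^{-\kappa m}\eta_0\rfloor$ and $\lfloor\rho^{-\kappa m}\eta_m\rfloor$ determine $\beta_m$ exactly. Hence $H(\beta_m)=o(m)$.

Finally, cut the finite sum into blocks of $m$ digits, and average over the $m$ possible offsets of the blocks. Subadditivity and concavity of entropy give

$$H\Big(\sum_{j<n}b_j\rho^j\Big)\le\frac nm\,H\Big(\sum_{j<m}b_{\tau+j}\rho^j\Big)+o(n)$$

for each fixed $m$. It follows that $\gamma\le H(\beta_m)/m$ for every $m$, which is a contradiction. □

## 5. The Rigidity Theorem for LNNs

We now prove the main result. We show that the outcome of a cut in an LNN is determined by a bounded number of comparisons. Those made early in the suffix do not yet know where the cut will be. By Lemma 4, those made late cannot take account of the beginning of the suffix unless some unit has decay rate $\lambda$.

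**Theorem 1** *Let $\lambda\in(0,1)$ be a rational number such that $1/\lambda$ is not an integer. Then every LNN that accepts $L_\lambda$ has an analog unit with decay rate $\lambda$. In particular, the self-loop weight $w$ of this unit satisfies $|w|^r=\lambda$ for some integer $r\ge1$.*

PROOF. Suppose that an LNN accepts $L_\lambda$ and none of its decay rates equals $\lambda$. We use the notation of Paragraph 2.2. Let $D$ be a common denominator of the coefficients of all $F_e$ and all $h\in\mathcal T$. Put $M=\alpha(\alpha+1)$, and fix an integer $C\ge2$ such that

$$q^C\ge p^2,\qquad (\rho'/\rho)^{C-1}<D^{-2}\quad\text{for all nonzero decay rates }\rho'<\rho. \tag{17}$$

Let $g\to\infty$ and $n=C^{2M+3}g$. Whenever we choose among boundedly many alternatives, we pass to an infinite set of $g$ on which the choice is the same.

*Step 1: A cut is determined by $M$ tests.* The *prefixes* are the $p^g$ labels $\mathbf v$ of the paths of length $g$ starting at 0. By Lemma 2, their values $x(\mathbf v)$ are exactly the points of $p^{-g}\mathbb Z\cap[0,1)$. Let $\mathbf z(\mathbf v)$ be the analog state after reading $\mathbf v$, and let $P$ be the set of these states. The *suffixes* are the $q^n$ labels $\mathbf s$ of the paths of length $n$ ending at 0.

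For a suffix $\mathbf s$, put $\hat\theta(\mathbf s)=p^{-g}\lfloor p^g\theta(\mathbf s)\rfloor$, and let $\mathbf v$ be the prefix with $x(\mathbf v)=\hat\theta(\mathbf s)$. Let $e_1,\dots,e_n$ be the run on $\mathbf s$ that follows $\mathbf v$. By (5), it ends in acceptance. The *tests* of $\mathbf s$ are the affine functions

$$G_{t,h}=h\circ F_{e_t}\circ\dots\circ F_{e_1},\qquad h\in\mathcal T,\quad 0\le t<n.$$

If a prefix $\mathbf v'$ leads to the same binary state as $\mathbf v$, and all tests have the same signs at $\mathbf z(\mathbf v')$ and $\mathbf z(\mathbf v)$, then $\mathbf v'\mathbf s$ is accepted too. In this case (5) gives $x(\mathbf v')\le\hat\theta(\mathbf s)$.

We reduce the number of tests by the device of canonical simplices from computational geometry (cf. Clarkson, 1988). The condition that a test $G$ has the same sign as at $\mathbf z(\mathbf v)$ is a conjunction of one or two conditions of the forms $\pm G>0$, $\pm G\ge0$. Each of these defines a subset of the finite set $P$ that can be cut out by a closed half-space. For every such subset of $P$, fix one such half-space, independently of $\mathbf s$.

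Intersect $\mathbb I^\alpha$ with the fixed half-spaces belonging to the conditions of $\mathbf s$. The result is a polytope whose points in $P$ are exactly those with the same signs as $\mathbf z(\mathbf v)$. By Carathéodory's theorem, $\mathbf z(\mathbf v)$ lies in the convex hull $\Pi$ of at most $\alpha+1$ of its vertices. Each vertex is the intersection of $\alpha$ bounding hyperplanes. Moreover, $\hat\theta(\mathbf s)$ is the largest value $x(\mathbf v')$ over the prefixes $\mathbf v'$ that have the binary state of $\mathbf v$ and satisfy $\mathbf z(\mathbf v')\in\Pi$.

It follows that $\hat\theta(\mathbf s)$ is determined by the sign patterns on $P$ of $M$ *selected* tests $G_{t_1,h_1},\dots,G_{t_M,h_M}$, together with a bounded amount of auxiliary data. These data are the binary state, the forms of the conditions, and the way in which their hyperplanes and the facets of the cube are grouped into vertices.

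*Step 2: Separating early and late tests.* One of the $M+1$ disjoint intervals $(C^{2r-1}g,\,C^{2r+1}g]$, for $r=1,\dots,M+1$, contains none of $t_1,\dots,t_M$. For such an $r$, put $m=C^{2r}g$ and $k=m/C$. Each selected test is then *early* ($t\le k$) or *late* ($t>Cm$). Write $\mathbf s=\mathbf u\mathbf s'$ with $|\mathbf u|=m$, and let $\mathbf u'$ consist of the first $k$ letters of $\mathbf u$.

Fix a numbering of the runs on each word. The *record* of $\mathbf s$ consists of

- the number $r$, the pairs $(t_i,h_i)$, and the auxiliary data,
- the number of $e_1,\dots,e_k$ among the runs on $\mathbf u'$,
- the number of $e_{m+1},\dots,e_n$ among the runs on $\mathbf s'$.

By Lemma 1, there are $e^{o(g)}$ records. For each $r$, there are $q^{n-m}$ possible words $\mathbf s'$. We can therefore fix a record and a word $\mathbf s'$ such that the set $U$ of words $\mathbf u$ for which $\mathbf u\mathbf s'$ is a suffix with this record satisfies

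$$|U|\ge q^me^{-o(g)}. \tag{18}$$

All words of $U$ label paths ending at $\theta(\mathbf s')$. On $U$, each early test is determined by $\mathbf u'$.

*Step 3: Making the late tests constant.* Consider a late test. It has the form $G_{t,h}=G'\circ F_{\mathbf u}$, where $F_{\mathbf u}=F_{e_m}\circ\dots\circ F_{e_1}$ and the function $G'=h\circ F_{e_t}\circ\dots\circ F_{e_{m+1}}$ is the same for all $\mathbf u\in U$. By (4),

$$G'(\mathbf z)=G'(\mathbf 0)+\sum_\rho\rho^{\,t-m}\varphi_\rho(\mathbf z),\qquad \varphi_\rho(\mathbf z)=\sum_{i:\,|\mu_i|=\rho}\chi_iz_i.$$

Here $\rho$ ranges over the distinct nonzero decay rates, and $\chi_i$ is either 0 or, up to sign, the coefficient of $z_i$ in $h$.

The finite set $P'=\bigcup_{\mathbf u\in U}F_{\mathbf u}(P)$ is bounded independently of $g$. It lies in $D^{-2m}\mathbb Z^\alpha$, because $g\le m$. Hence the values of each $\varphi_\rho$ on $P'$ are bounded, and distinct values differ by at least $D^{-2m-1}$. Since $t-m>(C-1)m$, condition (17) gives $(\rho'/\rho)^{t-m}=o(D^{-2m})$ for $\rho'<\rho$. For large $g$, the function $G'$ on $P'$ is thus strictly increasing in the lexicographic order of the vectors $(\varphi_\rho(\mathbf z))_\rho$, with the rates listed in decreasing order.

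Choose $\mathbf z^*\in P'$ minimizing $|G'|$, and put $\eta_\rho=\varphi_\rho(\mathbf z^*)$. Then $G'$ is positive at the points of $P'$ that are lexicographically greater than $\mathbf z^*$, and negative at those that are smaller. Consequently, the sign of $G'$ on $P'$ is a fixed function of the signs of the $\varphi_\rho-\eta_\rho$.

Fix a rate $\rho$. By (4),

$$\varphi_\rho(F_{\mathbf u}(\mathbf z))-\eta_\rho=\rho^m\psi(\mathbf z)+\sum_{j<m}b_j\rho^j-\eta_\rho,\qquad b_j=\sum_i\chi_i\operatorname{sgn}(\mu_i)^j\,b_{e_{m-j},i}. \tag{19}$$

The last sum ranges over the units $i$ of decay rate $\rho$ that are not reset by any of $e_{m-j+1},\dots,e_m$. The linear form $\psi$ and the rational digits $b_j$ belong to finite sets that do not depend on $g$.

A block of $l$ consecutive digits is determined by the $l$ corresponding transitions, the parity of its position, and the places in the block where units leave the sum. Given its $l$ letters, there are thus $O(l^\alpha N(l))=e^{o(l)}$ possibilities for the block. This is assumption 2 of Lemma 4.

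Pass to a constant fraction of $U$ on which $\psi$ is fixed and one of the following cases holds.

- For all $\mathbf u$, the function in (19) has one and the same nonzero sign throughout $\mathbb I^\alpha$.
- For all $\mathbf u$, it has a zero in $\mathbb I^\alpha$.

In the second case, $|\eta_\rho-\sum_{j<m}b_j\rho^j|=O(\rho^m)$. Since $\rho\ne\lambda$, Lemma 4 applies to the words of length $m$ in $U$. It gives a subset that still satisfies (18), on which the sum $\sum_jb_j\rho^j$ is constant. In both cases, the sign pattern of (19) on $P$ no longer depends on $\mathbf u$.

Repeat this reduction for every rate and every late selected test. The number of repetitions is bounded, so (18) remains valid. Now each late selected test has the same sign pattern on $P$ for all $\mathbf u\in U$.

*Step 4: Counting.* By Steps 1–3, the value $\hat\theta(\mathbf u\mathbf s')$ for $\mathbf u\in U$ is determined by $\mathbf u'$ alone. By Lemma 2(3), there are $O(p^k)$ possible words $\mathbf u'$.

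Given $\mathbf u'$, the origin $\theta(\mathbf u\mathbf s')$ lies in a known interval of length $p^{-g}$. The vertex reached after the first $k$ edges thus lies in a known interval of length $\lambda^kp^{-g}$. This vertex is the origin of a path of length $m-k$ ending at $\theta(\mathbf s')$. By Lemma 2(2), it has at most $1+\lambda^kp^{-g}q^{m-k}$ possible values, and it determines the rest of $\mathbf u$. Using (17), we conclude that

$$|U|=O\big(p^k+q^mp^{-g}\big)=O\big(q^{m/2}+q^mp^{-g}\big),$$

which contradicts (18). □

**Example 1 (continued)** The language $L_{2/3}$ is accepted with one analog unit, but by no LNN whose self-loop weights are finite binary or decimal fractions, since $\frac23$ is not a power of such a fraction.

The proof of Theorem 1 used the language only through (5), and only for words $\mathbf v$ that label paths from 0. The theorem therefore also holds for $\{\mathbf u\in A^*\mid f_{\mathbf u}(0)\le0\}$. In the terminology of Šíma and Savický (2018), this is the reversed complement of the cut language $L_{>0}$ with base $1/\lambda$ and digits $A$.

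## 6. The Hierarchy Between Integer and Rational Weights

We now compare the classes defined by different sets of weights. Subrings of $\mathbb Q$ are understood to contain 1.

**Theorem 2**

1. *For integers $D\ge3$ and $E\ge1$, we have $\mathrm{LNN}_D\subseteq\mathrm{LNN}_E$ iff $D$ divides $E$.*
2. *For subrings $R,R'$ of $\mathbb Q$, we have $\mathrm{LNN}(R)\subseteq\mathrm{LNN}(R')$ iff $R\subseteq R'$.*
3. *We have $\mathrm{LNN}_1=\mathrm{REG}$, $\mathrm{LNN}_{2^k}\subsetneq\mathrm{LNN}_{2^{k+1}}$ for every $k\ge0$, and $\mathrm{LNN}(\mathbb Q)\subseteq\mathrm{CSL}$.*

*Every non-inclusion in statements 1 and 2 is witnessed by a language accepted with one analog unit.*

PROOF. Let $D\ge3$ and $\lambda=(D-1)/D$. By Example 1, $L_\lambda\in\mathrm{LNN}_D$. By Theorem 1, any LNN accepting $L_\lambda$ has a self-loop weight $w$ with $|w|^r=\lambda$. If $|w|=a/b$ in lowest terms, then $a^r=D-1$ and $b^r=D$. The equation $b^r-a^r=1$ forces $r=1$. Thus

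$$\text{every LNN accepting }L_{1-1/D}\text{ contains the weight }\pm(1-1/D). \tag{20}$$

This weight belongs to $\frac1E\mathbb Z$ only if $D$ divides $E$. The converse in statement 1 is immediate.

A subring of $\mathbb Q$ is generated by the inverses of primes that it contains. If $R\not\subseteq R'$, then $1/\pi\in R\setminus R'$ for some prime $\pi$. For $D=\pi^2$, the language $L_{1-1/D}$ belongs to $\mathrm{LNN}(R)$. By (20), it does not belong to $\mathrm{LNN}(R')$. This proves statement 2, whose converse is again immediate.

With integer weights all states remain in $\{0,1\}$, and binary-state networks with integer weights implement all finite automata (Minsky, 1967). Hence $\mathrm{LNN}_1=\mathrm{REG}$. With rational weights the states after $n$ letters have $O(n)$ bits, so the network can be simulated in linear space. Strictness for $k\ge1$ follows from statement 1.

For $k=0$, take two analog units with self-loop weight $\frac12$ over the alphabet $\{0,1\}$. The first starts at 1, has no other input, and is updated once per letter. The second receives the weight 1 from the input unit of the letter 0 and is updated twice per letter. The output unit then tests whether $z_2\ge z_1$. For $n\ge1$, the word $0^n1^m$ is accepted iff $4^{-m}\ge2^{-n-m}$, that is, iff $m\le n$. The accepted language is therefore not regular. □

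Statements 1 and 2 thus remain true when all networks are limited to any fixed positive number of analog units. In particular, they hold for the rational 1ANNs of Šíma (2019) with a self-loop weight of absolute value less than 1.

Theorem 1 also shows that a variety of decay rates cannot be traded for network size.

**Corollary 1** *For every $\alpha\ge1$, some language accepted by an LNN with $\alpha$ analog units is not accepted by any LNN that has fewer than $\alpha$ distinct decay rates, whatever its number of units.*

PROOF. Take the analog units of Example 1 for $\lambda_i=1-1/(i+2)$, $i=1,\dots,\alpha$, with disjoint alphabets $A_i$. Unit $i$ receives zero weights from the letters outside $A_i$. Accept iff the sum of the analog states is 0. On $A_i^*$, this language coincides with $L_{\lambda_i}$. By Theorem 1, any LNN accepting it has all the decay rates $\lambda_1,\dots,\lambda_\alpha$. □

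Finally, we show that the hierarchy depends on restricting the connections among analog units. The construction combines two known devices: scaling away denominators, as for weighted automata (cf. Turakainen, 1969), and gating by saturation (Siegelmann and Sontag, 1995).

**Theorem 3** *Let $\mathcal N$ be any network as in Paragraph 2.1, with rational weights and arbitrary connections. Then its language is accepted, under the same protocol with a larger constant overhead, by a network whose weights lie in $\mathbb Z\cup\{\frac12\}$ and whose analog units have no self-loops.*

PROOF. Let $D$ be a common denominator of the weights, and put $m_{ji}=Dw_{ji}$. Choose $k$ with $2^k\ge D+\max_j\sum_i|m_{ji}|$, and let $\gamma=D/2^k$.

The new network is a cycle of $d$ layered stages, one for each step of the period of $\mathcal N$, and its layers are updated in turn. After simulating $t$ steps, it holds the binary states of $\mathcal N$ in binary units. It holds $Y_0=\gamma^t$, and $Y_i=\gamma^ty_i^{(t)}$ for each analog $i$, in analog units.

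A stage first computes $Y_i=\sigma(Y_0+y_i^{(t)}-1)=\gamma^ty_i^{(t)}$ for every binary $i$, including the input units. Then $k$ layers with weights $\frac12$ compute $Z_i=2^{-k}Y_i$ for $i=0,\dots,s$. The integer combinations

$$\Xi_j=\sum_{i=0}^sm_{ji}Z_i=\gamma^{t+1}\xi_j^{(t)},\qquad DZ_0=\gamma^{t+1}$$

have absolute value at most 1.

An updated binary unit uses the excitation $\Xi_j$, which has the sign of $\xi_j^{(t)}$. For an updated analog unit, two layers compute

$$\sigma\big(\sigma(\Xi_j)-\sigma(\Xi_j-DZ_0)\big)=\gamma^{t+1}\sigma\big(\xi_j^{(t)}\big).$$

For $j=0$ and for the analog units that are not updated, the new value is $\sigma(DZ_j)$. The remaining binary states are copied. The results of the last stage are initialized to the initial state of $\mathcal N$ with $Y_0=1$, and they include the output unit. □

## 7. Conclusion

We have proven a proper hierarchy between integer and rational weights for online binary-state networks with any number of leaky analog units that are not directly interconnected. The hierarchy starts at the regular languages and stays within the context-sensitive ones. For denominators at least 3, its order is divisibility. The reason is that a rational decay rate with a non-integer inverse can be forced by the accepted language. When analog units may feed each other, the hierarchy collapses to one fractional bit.

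Several cases are not covered. We do not know whether $\mathrm{LNN}_2\subseteq\mathrm{LNN}_E$ for odd $E\ge3$. Our proof uses a fixed time overhead, and it remains to treat the input-dependent bounded delays of Šíma (2022), as well as self-loop weights of absolute value at least 1. It is also open whether Theorem 1 extends to stable linear connections among analog units that never saturate, with eigenvalues in place of decay rates. For algebraic weights, the regularity criterion of Šíma (2019) suggests that the Pisot numbers should take over the exceptional role played here by the integers.
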